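# Parallel Bayes-CCE Solvers for Many-Vehicle Games: Tight Round Complexity at Fixed Horizon and the Price of Undisclosed Intentions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Li, Shen, and Ma plan driving maneuvers with a parallel solver for the Bayesian coarse correlated equilibrium (Bayes-CCE) of a multi-stage game. This paper determines how much parallelism can help any such solver. We consider games with $H$ stages, $m$ actions, independent private intentions, observed actions, and arbitrary black-box costs in $[0,1]$. Let $D$ be the stage by which actions disclose intentions, with $D=H$ if they never do. For fixed $H$, small $\varepsilon$, polynomially many cost queries, and a number of vehicles exceeding a polynomial in $m$ and $1/\varepsilon$, we show that
$$\Theta\big((\log m)^H/\varepsilon^{H+D}\big)$$
rounds of queries are necessary and sufficient to compute the first-stage play of an $\varepsilon$-Bayes-CCE. The lower bound is unconditional. It also holds for choosing between two intentions of the ego vehicle, even when all $\varepsilon$-equilibria agree on the choice by a constant margin. The matching solver overlaps the work of consecutive stages. Under immediate disclosure, it lowers the exponent $2H$ of nested no-regret learning to $H+1$.

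**Index Terms**—Game of incomplete information, Bayesian coarse correlated equilibrium, parallel computation, query complexity, no-regret learning.

## I. Introduction

Game-theoretic planners for autonomous driving must solve a new game in every control cycle. In the framework of Huang, Li, Shen, and Ma [1], intentions are private types, and vehicles choose trajectory segments simultaneously over several stages. A Monte Carlo solver, designed to run on many processes, approximates a Bayes-CCE. The planner keeps the distribution of first-stage actions and the expected payoff of each intention. The latter determines the ego vehicle's decision.

The convergence proof in [1] allows arbitrary payoffs and any number of vehicles. It gives an error proportional to $M^{-1/2}$ after $M$ iterations. However, its constant contains the inverse of the smallest probability of sampling a leaf, which is exponential in the number of vehicles. One might hope to remove this constant by adding processors or redesigning the solver. What limits such improvements is the number of *rounds*, that is, batches of payoff evaluations that must be made one after another.

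This paper determines that number for many-vehicle games with black-box costs. It depends on the horizon $H$ and on the stage $D$ by which intentions can be read from actions. The contributions are as follows.

- For fixed $H$, we give a solver with polynomially many queries and $O((\log m)^H/\varepsilon^{H+D})$ rounds, whatever the number of vehicles (Theorem 1). Stages $D,\dots,H-1$ each contribute a factor $\log m/\varepsilon$, in place of the usual $\log m/\varepsilon^2$.
- For $\varepsilon\le 1/(100D)$, we prove a matching lower bound against all randomized solvers (Theorem 2). Against $Q$ queries, it needs $\mathrm{poly}(H,m,1/\varepsilon)\log Q$ vehicles. It applies to the first-stage play and, separately, to the ego vehicle's decision.
- In this regime, each stage by which disclosure is delayed therefore costs a factor $\Theta(1/\varepsilon)$. Given enough vehicles, this remains true when the prior uncertainty about each vehicle is arbitrarily small.

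## II. Related Works

### A. Learning and Computing Correlated Equilibria

The solver of [1] combines Monte Carlo counterfactual regret minimization [2], sampling of plans [3], and the convergence theory of [4]. In one-stage games, randomized no-regret learning finds approximate correlated equilibria with polynomially many queries. Hart and Nisan [5] show that both randomization and approximation are needed, and Goldberg and Roth [6] give further query bounds. Optimistic learning converges faster than $M^{-1/2}$, with constants that grow with the number of players [7].

For multi-stage games, the closest lower bounds concern equilibria that are mixtures of few product distributions [8], [9], [10]. In particular, Peng and Rubinstein [10] show that efficient learners need $2^{\log^{1-o(1)}S}$ iterations in three-player games with $S$ nodes, unless PPAD has quasi-polynomial algorithms. Tight regret lower bounds on game trees are known against adversaries [11], but they do not constrain a solver that controls all players. Our lower bound needs many players. In return, it needs no complexity assumption and does not restrict the solver's computation or the representation of its output.

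### B. Parallel Optimization and Sampled Planning

Nemirovski [12] introduced chains of random tests that a parallel optimizer can discover only one at a time; see also [13]. We use such a chain at every history, with the blockwise majority construction familiar from online learning [14]. The case $H=1$ is an adaptation of these ideas. Our contribution concerns how stages combine.

The first step of our solver is sparse sampling [15] with a no-regret learner at each node. The second uses threats, as in algorithms for repeated games [16], a hierarchy of accuracies, as in multilevel Monte Carlo [17], and the stability of exponential weights under delay [18].

### C. Influence in Large Games

Under independent noise, few players can noticeably influence a coarse public outcome [19], [20]. Sugaya and Wolitzky develop this principle using commitment types [21] and mutual information [22]. Lemma 3 applies it to show that threats are ineffective before disclosure.

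## III. Problem Statement

There are $N$ vehicles and $H$ stages. Vehicle $i$ has a private type $t_i$ in a set $T_i$ of size at most $T$.

**Assumption 1.** Types are drawn from a known product prior $p$. At each stage, the vehicles move simultaneously and then observe all moves.

A *history* $y$ is a sequence of action profiles, and a *leaf* is a history of length $H$. At $y$, type $t_i$ chooses from a nonempty subset $A_i(t_i,y)$ of a fixed set of $m\ge2$ actions. Let $T_i(y)$ be the set of types to which all of vehicle $i$'s actions in $y$ were available. We consider only histories for which every $T_i(y)$ is nonempty. At a leaf $z$, the vehicle pays $J_i(t_i;z)\in[0,1]$. These costs replace the utilities of [1].

A *plan* $s_i$ assigns an available action to each type and nonterminal history. We call a pair $e=(i,t_i)$ an *agent*. For a distribution $\psi$ over plan profiles, drawn independently of types, $V_e(\psi)$ is the expected cost of vehicle $i$ given type $t_i$. We write $V_e(s_i',\psi)$ for this cost when its plan is replaced by $s_i'$.

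**Definition 1** ($\varepsilon$-Bayes-CCE [1], [4]). The distribution $\psi$ is an $\varepsilon$-Bayes-CCE if $V_e(\psi)\le V_e(s_i',\psi)+\varepsilon$ for every agent $e=(i,t_i)$ and plan $s_i'$. Its *first-stage marginal* is the joint distribution of the first actions of all agents.

**Definition 2** (Disclosure). For $1\le D<H$, the class $\mathcal G(H,D)$ consists of the games in which $|T_i(y)|=1$ for every $i$ and every history $y$ of length $D$. The class $\mathcal G(H,H)$ consists of all $H$-stage games.

For example, the ramp-merging game of [1] has two stages, and its aggressive and conservative types have disjoint sets of target speeds. It therefore has $H=2$ and $D=1$.

**Definition 3** (Parallel solver). A solver knows the game except for its costs. A query names a leaf and returns the costs of all agents there. In each round, the solver submits a batch of queries, chosen using its random bits and the answers from earlier rounds.

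An iteration of the solver in [1] is one round, even if many leaves are sampled in parallel before the strategies are updated.

## IV. Proposed Approach

### A. Certificates

A *subgame* $(y,q)$ starts at history $y$, with types drawn from a product distribution $q$ on $\prod_iT_i(y)$. Its agents are all pairs $(i,t_i)$ with $t_i\in T_i(y)$, including those of probability zero.

**Definition 4.** A vector $W$ with entries in $[0,1]$ is a *$\delta$-certificate* for a subgame if some distribution $\psi$, called a *witness*, satisfies
$$W_e\le V_e(\psi)\le W_e+\delta,\qquad V_e(s_i',\psi)\ge W_e$$
for every agent $e=(i,t_i)$ and every plan $s_i'$.

A witness is a $\delta$-Bayes-CCE. At a leaf, one query gives a $0$-certificate. The zero vector is always a $1$-certificate. Our recursive calls return only certificates; witnesses are needed only in the analysis.

Each agent runs Hedge, which plays $x^u(b)\propto\exp(-\eta\sum_{v<u}g^v(b))$ on losses $g^1,g^2,\dots$. If the losses lie in $[0,C]$, then for every action $b$ and every $U$ [23, Theorem 2.2],
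$$\sum_{u=1}^{U}\big(\langle x^u,g^u\rangle-g^u(b)\big)\le\frac{\ln m}{\eta}+\frac{\eta C^2U}{8}.\tag{1}$$

Put $\nu=\lceil\ln m\rceil$. Each routine has an integer precision $L\ge1$, and we write $\alpha=2^{-L}$. To *sample a profile* at iteration $\tau$ means to draw types from $q$ and then actions from the agents' distributions $x_e^\tau$.

For the analysis, imagine that each iteration calls every child subgame once at each precision used, with fresh random bits. The real algorithm executes only those calls whose results it reads, so its output is the same. Call the imagined execution *accurate* if every sample mean in it is within $\alpha/L$ of its expectation over the sampled profile, with the children's outputs held fixed. The sample size $B$ is chosen in Section IV-D.

### B. Stages Before Disclosure

The first routine waits for its children before each update.

**Algorithm 1:** $\mathrm{Wait}(y,q,L)$. Set $M=\nu4^L$ and $\eta=2\alpha$. For $\tau=1,\dots,M$:

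1. Associate with each profile $a$ the child $(ya,q')$, where $q_i'(t_i)\propto q_i(t_i)x^\tau_{(i,t_i)}(a_i)$. If these weights all vanish, choose any distribution on $T_i(ya)$. Denote the child's output by $W^\tau(a)$.
2. Sample $B$ profiles. In parallel, call the children $(b,a_{-i})$ for all sampled $a$, all $i$, and all actions $b$ available to an agent of vehicle $i$.
3. Each agent $e=(i,t_i)$ updates Hedge with the loss $\hat g_e^\tau(b)$, the sample mean of $W_e^\tau(b,a_{-i})$.

Return $W_e=\max\{0,\ M^{-1}\sum_\tau\langle x_e^\tau,\hat g_e^\tau\rangle-2\alpha\}$.

**Lemma 1.** If the children return $\delta$-certificates within $R$ rounds, then an accurate execution of Algorithm 1 returns a $(\delta+3\alpha)$-certificate within $\nu4^LR$ rounds.

*Proof.* The round bound is immediate. To define the witness, draw $\tau$ uniformly, and draw each agent's first action independently from $x_e^\tau$. For each profile $a$, independently draw the continuation from the witness of $W^\tau(a)$.

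Fix $e=(i,t_i)$ and a first action $b$. Given $\tau$ and $a_{-i}$, the other types have the distribution used in child $(b,a_{-i})$, and they are independent of its continuation plans. Let $g^\tau(b)=\mathbb E_{a_{-i}}W_e^\tau(b,a_{-i})$. Then $V_e$ exceeds $M^{-1}\sum_\tau\langle x_e^\tau,g^\tau\rangle$ by an amount in $[0,\delta]$. Accuracy gives $W_e\le V_e\le W_e+\delta+3\alpha$.

A deviation starting with $b$ costs at least $M^{-1}\sum_\tau g^\tau(b)$. By (1), the average regret is at most $\alpha/2+\alpha/4$. The deviation therefore costs at least $M^{-1}\sum_\tau\langle x_e^\tau,\hat g_e^\tau\rangle-2\alpha$. Its cost is also nonnegative, so it is at least $W_e$. ∎

### C. Stages From Disclosure Onward

Consider a game in $\mathcal G(H,D)$ and a history $y$ of length at least $D-1$, with $d\ge1$ stages remaining. We define a routine $\mathrm{Overlap}(y,q,L)$ that uses at most
$$R_d(L)=2^{d-1}\nu^d\,2^{(d+1)L}$$
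rounds. For $d=1$, it is Algorithm 1 with leaves as children.

For $d\ge2$, the next profile identifies all types, so the children need no beliefs. The routine launches new children in every round, at several precisions, and uses each result when it becomes due. Write
$$R^{(\ell)}=R_{d-1}(\ell),\qquad R=R^{(L)},\qquad \kappa_\ell=\exp\big(-(2+L-\ell)4^{\ell-L}\big)$$
for $1\le\ell\le L$. Note that
$$R^{(\ell)}\le4^{\ell-L}R,\qquad R\ge4^L.\tag{2}$$
The numbers $\kappa_\ell$ decrease with $\ell$. Hence there is a random variable $\Lambda\in\{0,\dots,L\}$ with $\Pr(\Lambda\ge\ell)=\kappa_\ell^2$ for $\ell\ge1$.

**Algorithm 2:** $\mathrm{Overlap}(y,q,L)$ for $d\ge2$. Set $M=\nu2^LR$ and $\eta=1/R$.

1. At the start of each round $\tau\le M$, sample $B$ profiles. Launch Overlap on the children $(b,a_{-i})$ selected as in Algorithm 1, at every precision $\ell=1,\dots,L$. Denote the outputs by $W^{\tau,\ell}(a)$, and put $W^{\tau,0}=0$.
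2. Define the running maxima $P_e^{\tau,\ell}(a)=\max_{0\le\ell'\le\ell}W_e^{\tau,\ell'}(a)$. Let $\hat\Delta_e^{\tau,\ell}(b)$ be the sample mean of $(P_e^{\tau,\ell}-P_e^{\tau,\ell-1})(b,a_{-i})$. It is available by the end of round $u(\tau,\ell)=\tau+R^{(\ell)}-1$.
3. At the end of each round $u\le M+R-1$, update each agent's Hedge with
$$g_e^u=\sum_{(\tau,\ell):\,u(\tau,\ell)=u}\kappa_\ell\,\hat\Delta_e^{\tau,\ell}.$$
4. Let $\bar W_e=\mathbb E\,W_e^{\tau,\Lambda}(c,a_{-i})$, where $\tau$ is uniform on $\{1,\dots,M\}$ and, given $\tau$, the variables $\Lambda$, $c\sim x_e^\tau$, and the sampled profile $a$ are independent. Compute $\hat W_e$ by replacing the expectations over $a_{-i}$ with sample means. Return $W_e=\max\{0,\hat W_e-5\alpha\}$.

The witness will follow a child of random precision when everyone obeys. After a deviation, it follows the child whose certificate is worst for the deviator. This asymmetry offsets the error caused by late feedback.

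**Lemma 2.** An accurate execution of $\mathrm{Overlap}(y,q,L)$ returns a $15^d2^{-L}$-certificate within $R_d(L)$ rounds.

*Proof.* For $d=1$, apply Lemma 1. Let $d\ge2$ and argue by induction. The number of rounds is at most $2M=R_d(L)$.

*The witness.* Draw $\tau$ uniformly. Then independently draw $\Lambda$ and a first action from $x_e^\tau$ for every agent. Each profile $a$ identifies the types, so it can be compared with the actions drawn for those types.

- If they agree, continue with the witness of $W^{\tau,\Lambda}(a)$.
- If exactly one agent $e$ disagrees, continue with the witness of $W^{\tau,\ell}(a)$ for an $\ell$ attaining $P_e^{\tau,L}(a)$.
- Otherwise, continue arbitrarily.

Fix an agent $e=(i,t_i)$ and drop its subscript.

*Cost of obeying.* Since $1-\kappa_\ell^2\le2(2+L-\ell)4^{\ell-L}$,
$$\mathbb E\,2^{-\Lambda}=2^{-L}+\sum_{\ell=1}^L2^{-\ell}\Pr(\Lambda<\ell)\le\alpha\Big(1+2\sum_{j\ge0}(2+j)2^{-j}\Big)=13\alpha.$$
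The output at precision $\ell$ is a $15^{d-1}2^{-\ell}$-certificate, including for $\ell=0$. Thus $\bar W\le V\le\bar W+13\cdot15^{d-1}\alpha$. As $|\hat W-\bar W|\le\alpha$,
$$W\le V\le W+(6+13\cdot15^{d-1})\alpha\le W+15^d\alpha.$$

*Stability.* The increments $\hat\Delta^{\tau,\ell}(b)$ are nonnegative. For each launch and action, they sum over $\ell$ to at most $1$, because all precisions use the same samples.

Fix $(\tau,\ell)$, and consider the total loss given to one action in rounds $\tau,\dots,u(\tau,\ell)-1$. The increments of precision at most $\ell$ come from fewer than $2R^{(\ell)}$ launches, so they contribute at most $2R^{(\ell)}$. Each higher precision contributes at most $R^{(\ell)}$. By (2), $\eta$ times the total is at most $(2+L-\ell)4^{\ell-L}$. The Hedge formula then gives, for every action $c$,
$$\kappa_\ell\le\frac{x^{u(\tau,\ell)}(c)}{x^\tau(c)}\le\frac1{\kappa_\ell}.\tag{3}$$

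*Cost of deviating.* Consider a plan with first action $b$ and expected cost $V'$. Let $c$ be the action drawn for the agent. If $c=b$, the expected continuation cost is at least $W^{\tau,\Lambda}(c,a_{-i})$. Otherwise it is at least $P^{\tau,L}(b,a_{-i})$. Therefore
$$\bar W-V'\le\mathbb E\Big[\mathbf 1\{c\ne b\}\big(P^{\tau,\Lambda}(c,a_{-i})-P^{\tau,L}(b,a_{-i})\big)\Big].$$
Expand both maxima into increments. Using accuracy and then (3),
$$\begin{aligned}
\bar W-V'&\le2\alpha+\frac1M\sum_{\tau,\ell}\sum_{c\ne b}x^\tau(c)\big(\kappa_\ell^2\hat\Delta^{\tau,\ell}(c)-\hat\Delta^{\tau,\ell}(b)\big)\\
&\le2\alpha+\frac1M\sum_{\tau,\ell}\sum_{c\ne b}x^{u(\tau,\ell)}(c)\,\kappa_\ell\big(\hat\Delta^{\tau,\ell}(c)-\hat\Delta^{\tau,\ell}(b)\big)\\
&=2\alpha+\frac1M\sum_u\big(\langle x^u,g^u\rangle-g^u(b)\big).
\end{aligned}$$
The losses lie in $[0,L]$, and there are at most $2M$ rounds. By (1) and (2), the last term is at most
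$$\frac{R\ln m}{M}+\frac{L^2}{4R}\le2\alpha.$$
Hence $V'\ge\bar W-4\alpha\ge\hat W-5\alpha$. Since $V'\ge0$, we obtain $V'\ge W$. ∎

### D. The Complete Solver

**Theorem 1.** Fix $1\le D\le H$, and let $0<\varepsilon<1$. There is a solver for $\mathcal G(H,D)$ that uses
$$2^{O(H^2)}\,\frac{(\log_2 m)^H}{\varepsilon^{H+D}}$$
rounds and, for fixed $H$, $\mathrm{poly}(N,m,T,1/\varepsilon)$ queries. With probability at least $0.99$, it outputs the first-stage marginal of an $\varepsilon$-Bayes-CCE $\psi$, together with every $V_e(\psi)$ to within $\varepsilon$.

*Proof.* Set $L=\lceil\log_2(15^H/\varepsilon)\rceil$. Starting from the root with prior $p$, use Wait at histories of length less than $D-1$, and Overlap at length $D-1$, all with precision $L$. By Lemmas 1 and 2, an accurate execution returns a certificate with error at most
$$\big(15^{H-D+1}+3(D-1)\big)2^{-L}\le15^H2^{-L}\le\varepsilon.$$
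The first-stage marginal of its witness is $M^{-1}\sum_\tau\bigotimes_ex_e^\tau$, which the root call knows. The number of rounds is at most
$$R^*=(\nu4^L)^{D-1}R_{H-D+1}(L)=2^{H-D}\nu^H2^{(H+D)L}.$$

It remains to choose $B$. The imagined execution has at most $(2R^*Lm^N)^H$ calls. Each forms at most $2R^*LNTm$ sample means. Conditional on a call's input, its earlier iterations, and the outputs of the current iteration's children, each mean averages $B$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound, some
$$B=O\big(L^24^LH(N\log m+\log(R^*T))\big)$$
makes all errors at most $2^{-L}/L$ with probability $0.99$. This also suffices for calls of lower precision. A real call executes at most $R^*LBNm$ children, so there are at most $(R^*LBNm)^H$ queries. ∎

**Remark 1.** The witness in Lemma 2 uses threats, as Definition 1 permits. We do not claim that it is sequentially rational.

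## V. Lower-Bound Results

**Theorem 2.** Let $1\le D\le H$, $m\ge2$, $Q\ge2$, $0<\varepsilon\le1/(100D)$, and $0<\rho\le1/2$. There is an $N_0\le\mathrm{poly}(H,m,1/\varepsilon,1/\rho)\log Q$ such that, for every $N\ge N_0$, some distribution over $N$-vehicle games in $\mathcal G(H,D)$ has the following properties.

Each vehicle has at most $m+1$ types, one of which has probability at least $1-\rho$. The ego vehicle has two types. In each game, the same one of these is cheaper by at least $1/4$ in every $\varepsilon$-Bayes-CCE. Any randomized solver with at most $Q$ queries and fewer than
$$\frac{\lfloor\log_2m\rfloor^H}{(160D\varepsilon)^{2D}\,(32\varepsilon)^{H-D}}\tag{4}$$
rounds

1. outputs the first-stage marginal of an $\varepsilon$-Bayes-CCE with probability at most $0.02$, and
2. identifies the cheaper type of the ego vehicle with probability at most $0.51$.

Sections V-A to V-E give the proof. Every history carries its own chain of random tests. In equilibrium, play passes the chain at the root with probability at least $1/2$. To discover one more test of a chain, however, a solver must first discover an entire fresh chain at the next stage.

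### A. Game Settings

Let $r=\lfloor\log_2m\rfloor$, and identify the actions used with $\{0,1\}^r$. Put
$$\gamma=8D\varepsilon,\qquad G=\lfloor1/(16\varepsilon)\rfloor,$$
and let $k$ be the largest odd integer not exceeding $1/(128\gamma^2)$. The bound on $\varepsilon$ ensures that $k\ge1$ and
$$\gamma\le0.08,\qquad k\ge(160D\varepsilon)^{-2},\qquad G\ge(32\varepsilon)^{-1}.\tag{5}$$
Set
$$n=\Big\lceil\varepsilon^{-2}\Big(8mrk/\rho+\ln\big(200Hr(k+G)(Q+1)\big)\Big)\Big\rceil.\tag{6}$$

**Vehicles.** Each stage belongs to a team. Unless stated otherwise, a vehicle's only available action is the zero string.

- Each stage $h<D$ has its own *hidden team* of $n$ vehicles. With probability $1-\rho$, a member is *free* and may take any action at stage $h$. For each action $b$, with probability $\rho2^{-r}$ it is *committed to $b$* and must take $b$ at stage $h$. At stage $D$, free types must play zero, and committed types must play a fixed nonzero string.
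- Stages $D,\dots,H-1$, if there are any, share a *middle team* of $G$ groups of $n$ vehicles. Its members have one type and may take any action at these stages.
- Stage $H$ has a *final team* of $n$ vehicles. Its members have one type and may take any action at stage $H$.
- The ego vehicle has types $\mathsf A$ and $\mathsf B$, of probabilities $1-\rho$ and $\rho$, with distinct forced first actions.

The game belongs to $\mathcal G(H,D)$. It uses at most $N_0=(D+G)n+1$ vehicles. Any further vehicles have one type, no choices, and zero cost.

**Tests.** A history $y$ of length $h-1$ carries an ordered list of $k_h$ tests. Each test specifies $n$ vehicles, a bit position, and an independent uniformly random word with one bit for each of those vehicles.

- For $h<D$ or $h=H$, there are $k$ tests for each bit position, all on the whole team of stage $h$. Thus $k_h=rk$.
- For $D\le h<H$, there is one test for each pair of a group and a bit position. Thus $k_h=rG$.

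For a vehicle $i$ in test $(y,j)$, let $f_{y,j,i}(b)$ be $1$ if the specified bit of $b$ differs from $i$'s bit of the word, and $0$ otherwise. The *score* $S_{y,j}(a)$ is the average of $f_{y,j,i}(a_i)$ over the $n$ tested vehicles. A profile *passes* the test if its score is at most $1/2-\gamma$. By Hoeffding's inequality, a fixed profile passes with probability at most $\beta=e^{-2\gamma^2n}$.

For $h<D$ or $h=H$, define $a_i^*(y)$ by taking, at each position, the majority of vehicle $i$'s $k$ random bits. Write $k=2l+1$. Any one of these bits differs from the majority with probability
$$\frac12-\frac12\binom{2l}{l}4^{-l}\le\frac12-\frac1{2\sqrt{2k}}\le\frac12-4\gamma.$$
Call $y$ *good* if
$$S_{y,j}(a^*(y))\le1/2-3\gamma\quad\text{for all }j,\tag{7}$$
and *bad* otherwise. The bits of different vehicles are independent, so $y$ is bad with probability at most $rk\beta$. Histories carrying middle-team tests are always called good.

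**Costs.** Let $z=(a^1,\dots,a^H)$ be a leaf, and let $y_h$ be its prefix of length $h-1$. Let $j_h$ be the index of the first test at $y_h$ that $a^h$ fails. Set $j_h=\infty$ if there is no such test or if $y_h$ is bad, and set $j_{H+1}=\infty$. Stage $h$ is *cleared* if $j_h=\infty$. It is *exposed* if $j_h<\infty$ and $j_{h+1}=\infty$.

A member $i$ of hidden team $h$ pays $f_{y_h,j_h,i}(a_i^h)$ if stage $h$ is exposed, and zero otherwise.

A member $i$ of the middle team pays $1$ if, at some exposed stage $h\in\{D,\dots,H-1\}$, it belongs to test $(y_h,j_h)$ and $f_{y_h,j_h,i}(a_i^h)=1$. Otherwise it pays zero.

The final team pays zero if $y_H$ is bad. Otherwise, write $y=y_H$ and $a=a^H$, and let $\phi_j(a)$ be $(S_{y,j}(a)-1/2+2\gamma)/\gamma$ clipped to $[0,1]$. With empty maxima equal to zero, put
$$\lambda_j(a)=\max_{j'\le j}\phi_{j'}(a)-\max_{j'<j}\phi_{j'}(a).$$
Member $i$ pays
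$$\sum_{j\le\min\{j_H,k_H\}}\lambda_j(a)f_{y,j,i}(a_i).\tag{8}$$
The weights are nonnegative and sum to at most $1$. If $j_H<\infty$, then $\phi_{j_H}=1$, so they sum to exactly $1$ and vanish beyond $j_H$. Thus (8) always equals the sum over all $j\le k_H$.

Finally, draw an independent fair bit $\theta$. Ego type $\mathsf A$ pays $\theta$ if stage 1 is cleared, and zero otherwise. Type $\mathsf B$ always pays $1/4$.

In the next three subsections, fix any realization of the game and any $\varepsilon$-Bayes-CCE $\psi$. Probabilities refer to play under $\psi$.

### B. Case I: Stages Before Disclosure

**Lemma 3.** Each stage $h<D$ is exposed with probability at most $2\varepsilon/\gamma$.

*Proof.* For each member $i$ of team $h$, consider the deviation in which its free type plays $a_i^*(y)$ at every history $y$ of length $h-1$.

Condition on the plan profile and on all types outside team $h$. This fixes $y=y_h$ and the action $\sigma_i$ prescribed there to each free type. The team's types remain independent. Let $X=j_h$ if stage $h$ is exposed, and $X=0$ otherwise. Put $\xi=\Pr(X\ne0)$. We show that the conditional gain from deviating, averaged over the team, is at least $\gamma\xi-\varepsilon$. If $y$ is bad, then $\xi$ and all gains are zero, so assume that $y$ is good.

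The variable $X$ is determined by the team's actions at stage $h$. Indeed, the team of stage $h+1$ has fixed plans and types, and it moves before the actions of stage $D$ are observed. Hence, when a free vehicle deviates to $b$, the law of $X$ is the same as when that vehicle is committed to $b$.

Let $d_i$ be the largest total variation distance between the law of $X$ and its law given a value of $t_i$. Every type has probability at least $\rho/m$. Pinsker's inequality and the independence of types give
$$\frac{2\rho}{m}\sum_id_i^2\le\sum_iI(t_i;X)\le I\big((t_i)_i;X\big)\le\ln(rk+1),$$
where $I$ denotes mutual information. By Cauchy–Schwarz and (6), $n^{-1}\sum_id_i\le\varepsilon/4$.

Set $f_{y,0,i}=0$ and $F_i(b)=\mathbb E f_{y,X,i}(b)$. Conditioning on $t_i$ changes this expectation by at most $d_i$. The average of $F_i(b)$ over all actions $b$ is $\xi/2$. A failed test has score above $1/2-\gamma$, so splitting according to $t_i$ yields
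$$\Big(\frac12-\gamma\Big)\xi\le\frac1n\sum_i\mathbb E f_{y,X,i}(a_i^h)\le\frac{1-\rho}{n}\sum_iF_i(\sigma_i)+\frac{\rho\xi}2+\frac\varepsilon4.$$
Since $\rho\le1/2$, it follows that
$$\frac1n\sum_iF_i(\sigma_i)\ge\Big(\frac12-2\gamma\Big)\xi-\frac\varepsilon2.$$
By (7), $n^{-1}\sum_iF_i(a_i^*(y))\le(1/2-3\gamma)\xi$.

The free type of vehicle $i$ pays at least $F_i(\sigma_i)-d_i$ by obeying. By deviating it pays at most $F_i(a_i^*(y))+d_i$, because it reproduces the law of $X$ under a committed type. The average gain is therefore at least $\gamma\xi-\varepsilon$.

Now remove the conditioning. Each expected gain is at most $\varepsilon$, so $\gamma\Pr(h\text{ exposed})\le2\varepsilon$. ∎

### C. Case II: Middle Stages

**Lemma 4.** The probability that some stage in $\{D,\dots,H-1\}$ is exposed is at most $4G\varepsilon$.

*Proof.* At each history of these stages, each bit of a member's action appears in exactly one test. The member can therefore match all its tests at all these histories. This plan costs zero whatever the others do, so the member's equilibrium cost is at most $\varepsilon$. If a middle stage is exposed, more than $(1/2-\gamma)n\ge n/4$ members pay $1$. The team's total expected cost is at most $Gn\varepsilon$, which gives the claim. ∎

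### D. Case III: The Final Stage

**Lemma 5.** Stage $H$ is exposed with probability at most $2\varepsilon/\gamma$.

*Proof.* Consider the deviations to $a_i^*(y_H)$. At a bad history, the gains are zero and the stage is not exposed. At a good history $y$, changing one action changes each score by at most $1/n$, and each $\lambda_j$ by at most $2/(\gamma n)$. The average gain at profile $a$ is thus at least
$$\sum_j\lambda_j(a)\big(S_{y,j}(a)-S_{y,j}(a^*(y))\big)-\frac{2rk}{\gamma n}.$$
If $\lambda_j(a)>0$, then $S_{y,j}(a)>1/2-2\gamma$. By (6) and (7), the expression is at least $\gamma\mathbf 1\{H\text{ exposed}\}-\varepsilon$. The expected average gain is at most $\varepsilon$, which proves the lemma. ∎

If stage 1 is not cleared, then the last uncleared stage is exposed. Lemmas 3–5 therefore give, in every $\varepsilon$-Bayes-CCE,
$$\Pr(\text{stage 1 is cleared})\ge1-\frac{2D\varepsilon}{\gamma}-4G\varepsilon\ge\frac12.\tag{9}$$
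This event is independent of the ego vehicle's type. Type $\mathsf A$ consequently costs $0$ if $\theta=0$, and at least $1/2$ if $\theta=1$. So $\theta$ determines the cheaper type, with margin at least $1/4$.

### E. Counting Rounds

Probabilities now refer to the random game and the solver's random bits. Put $K_h=k_hk_{h+1}\cdots k_H$ and $K_{H+1}=1$. By (5), $K_1=(rk)^D(rG)^{H-D}$ is at least (4).

**Lemma 6.** Consider a solver with at most $Q+1$ queries and $K_1$ rounds. With probability at least $0.99$, none of its queries clears stage 1, and its run coincides with a simulated run that is independent of $\theta$.

*Proof.* *The simulation.* At each history, the simulator maintains an initial segment of *open* tests, at first empty. For a queried leaf, let $\hat j_h$ be the first test at $y_h$ that either was not open at the start of the round or is failed by $a^h$. Set $\hat j_h=\infty$ if there is none, and $\hat j_{H+1}=\infty$.

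The simulator computes the costs using $\hat j_h$ in place of $j_h$, treating all histories as good and $\theta$ as zero. The only unopened words it needs belong to tests $(y_h,\hat j_h)$ with $\hat j_h<\infty$ and $\hat j_{h+1}=\infty$. It reads these words and declares the tests open at the end of the round. Thus, at the start of each round, the unopened words are independent and uniform given everything read so far.

Let $E$ be the event that some simulated query has a bad prefix, or that at some stage it passes a test of its prefix that was not open at the start of the round. Each such test is passed with conditional probability at most $\beta$. When a history first appears as a prefix, none of its words has been read, so it is bad with conditional probability at most $rk\beta$. By (6),
$$\Pr(E)\le2(Q+1)Hr(k+G)\beta\le0.01.$$
Assume from now on that $E$ does not occur. Then $\hat j_h=j_h$ for every simulated query and every $h$.

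*Opening times.* Let $\mathrm{first}(y)$ be the first round in which $y$ is a prefix of a query. Let $o(y,j)$ be the round at whose end test $(y,j)$ opens, and put $o(y,0)=\mathrm{first}(y)-1$. We claim that, if $y$ has length $h-1$ and test $(y,j)$ opens, then
$$o(y,j)\ge o(y,j-1)+K_{h+1}.\tag{10}$$

We use downward induction on $h$. Let $ya$ be the length-$h$ prefix of a query that opens $(y,j)$. If $j\ge2$, then $a$ passes test $(y,j-1)$. Since $E$ does not occur, no query had prefix $ya$ before that test was open. Hence
$$\mathrm{first}(ya)\ge o(y,j-1)+1.$$
For $j=1$, this holds by definition.

If $h=H$, then $o(y,j)\ge\mathrm{first}(ya)$ gives (10). If $h<H$, the opening query has $\hat j_{h+1}=\infty$, so all tests at $ya$ were already open. Applying the induction hypothesis to each of them,
$$o(y,j)\ge o(ya,k_{h+1})\ge\mathrm{first}(ya)-1+K_{h+1}\ge o(y,j-1)+K_{h+1}.$$
This proves (10).

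At the root, (10) shows that the last test cannot open before the end of round $K_1$. So no simulated query clears stage 1, and no true answer to these queries depends on $\theta$. All simulated answers are therefore correct, and the two runs coincide. ∎

*Proof of Theorem 2.* The claims about types and the margin were established in Sections V-A and V-D. The solver uses at most $K_1-1$ rounds.

For the first assertion, append one round with one query. Draw the agents' first actions from the solver's output, draw types from $p$, and extend the resulting profile to any leaf. If the output is the first-stage marginal of an $\varepsilon$-Bayes-CCE, this query clears stage 1 with conditional probability at least $1/2$, by (9). Lemma 6 then bounds the probability of a correct output by $0.02$.

For the second assertion, identifying the cheaper type amounts to guessing $\theta$. The simulated run succeeds with probability at most $1/2$. The real run differs from it with probability at most $0.01$. ∎

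### F. Comparison

For fixed $H$ and $\rho$, the query count of Theorem 1 is polynomial in $N$, while $N_0$ grows only logarithmically with $Q$. Both theorems therefore apply once $N$ exceeds a polynomial in $m$ and $1/\varepsilon$. Table I summarizes the result.

**Table I.** Optimal round complexity for fixed $H$, many vehicles, and polynomially many queries.

| Intentions | Rounds | Exponent of $1/\varepsilon$ for $H=2$ |
|---|---|---|
| Disclosed by the first action | $\Theta((\log m)^H/\varepsilon^{H+1})$ | $3$ |
| Disclosed by stage $D$ | $\Theta((\log m)^H/\varepsilon^{H+D})$ | $2+D$ |
| No disclosure assumed | $\Theta((\log m)^H/\varepsilon^{2H})$ | $4$ |

In particular, for $H\ge2$, no solver with polynomially many queries attains the $M^{-1/2}$ rate of [1] with a constant independent of $N$. For two stages, the best such rate after $M$ rounds is $M^{-1/3}$ under immediate disclosure and $M^{-1/4}$ in general.

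**Remark 2.** For $D=1$, only the ego vehicle has more than one type, and it plays no role in the first assertion of Theorem 2. The first row of Table I is therefore also tight for complete-information games.

**Remark 3.** Exponential growth in the horizon already occurs at constant accuracy. With $m=2$, $D=1$, $\rho=1/2$, and $\varepsilon=0.01$, the construction has $k=1$ and $G=6$. It forces $K_1=6^{H-1}$ rounds using $O(\log(HQ))$ vehicles.

## VI. Conclusion

For fixed-horizon games with many vehicles and black-box costs, a Bayes-CCE solver with polynomially many queries needs $\Theta((\log m)^H/\varepsilon^{H+D})$ rounds. The last stage and each stage before disclosure contribute a factor $\log m/\varepsilon^2$. Every other stage contributes only $\log m/\varepsilon$, because deviations there can be recognized and answered at once.

The lower bound concerns solvers for arbitrary costs, which is the generality of the convergence theorem in [1]. It does not apply to that paper's three-vehicle simulations, and it leaves room for faster solvers that exploit pairwise collision costs. The optimal dependence of the constants on $H$ remains open.
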